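# Finite-tail cost MPC for linear systems: a tail length that depends only on the poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In model predictive control (MPC) with a finite-tail cost, the terminal penalty is the cost of $M$ steps of a stabilizing feedback. We ask how long this tail must be if the prediction horizon and the weights may afterwards be retuned arbitrarily. For linear systems with a linear tail feedback, positive definite quadratic costs and convex constraints, a finite length suffices, and it depends only on the poles under the tail feedback. It guarantees exponential stability and a performance bound for initial states in a sublevel set of the value function, although this function may increase in closed loop. For $n$ states and poles of modulus at most $r$, the shortest such length is $(1+o(1))\,n\frac{1+r}{1-r}$ as $n\to\infty$. We also give a test on the poles that is necessary and sufficient when the plant dimension is unrestricted. The stability guarantee extends locally to continuously differentiable nonlinear systems.

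## 1. Introduction

Stability of MPC is usually enforced by a terminal cost that is a control Lyapunov function (CLF) (Mayne et al., 2000). Such a cost is tied to the stage cost, so it has to be checked again whenever the weights change. The finite-tail cost of Magni et al. (2001) needs no such design: one simulates a stabilizing feedback for $M$ further steps and adds up the stage costs. However, the dependence on the weights returns through $M$. Known bounds on $M$ involve the overshoot of the stage cost along the tail, which can be arbitrarily large for a fixed plant and a fixed feedback. This raises the following question.

*Is there one tail length that is stabilizing for all weights and all prediction horizons, and how long is it?*

#### Related work

An infinite tail has this property (Rawlings and Muske, 1993). For finite tails, Köhler and Allgöwer (2021) assume that the stage cost along the tail decays like $C\rho^k$. They prove stability if $C^2\rho^M/(1-\rho^M)$, multiplied by a factor that decays with the prediction horizon $N$, is less than one. Köhler et al. (2023) sharpen this using the linear programming analysis of Grüne (2009). Scaling the tail relaxes the condition further (Köhler, 2026; see Perez et al., 2026, for optimized tails), since a suitably scaled tail is a CLF once $C\rho^M<1$. Bahari Kordabad et al. (2026) characterize cost descent exactly. All these results establish a one-step decrease of the value function. Section 4 shows that no finite tail can ensure such a decrease for all weights.

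Several of our tools are classical. Heath et al. (2005) use the optimality condition of a quadratic program as a sector bound. Delsarte et al. (1987) locate the poles of linear predictors through the numerical range of a shift. Our decay estimate is a variant of Berger's power inequality (see Pearcy, 1966). Worst-case plants are obtained by interpolating optimality conditions also in Couthures et al. (2026). The constant $\frac{1+r}{1-r}$ is familiar from the Fourier coefficients of powers of a Blaschke factor (Szehr and Zarouf, 2020).

#### Contribution

We answer the question for linear dynamics, a linear tail feedback, quadratic costs and convex constraints.

- The CLF inequality can be replaced by a weaker inequality of numerical-radius type. It yields stability and a performance bound for every horizon, starting from a sublevel set of the value function (Theorem 4).
- A test on a polynomial $\chi$ decides exactly whether $M$ steps suffice for all weights, all horizons and all plants, of any dimension, whose tail dynamics are annihilated by $\chi$ (Theorem 6).
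- An explicit length in terms of the order $n$ and a bound $r$ on the spectral radius suffices. It is asymptotically optimal as $n\to\infty$, even for scaled tails and stable single-input plants (Theorem 7).

The same length gives local stability for continuously differentiable nonlinear systems (Corollary 8), where the infinite tail is usually not computable. To our knowledge, these are the first weight-independent guarantees for a finite tail whose feedback is not deadbeat.

#### Notation

The conjugate transpose is $x^{\mathsf H}$, and $\|x\|_Q^2=x^{\mathsf H}Qx$. We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, $e_k$ for unit vectors, and $D^+$ for the pseudoinverse. Inner products are linear in the second argument.

## 2. Finite-tail cost MPC

This section fixes the system class, the tail feedback and the optimization problem.

### 2.1 Setup

The system is
$$x(t+1)=Ax(t)+Bu(t),\qquad x(0)=x_0,$$
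with constraints $(x(t),u(t))\in\mathbb Z\subseteq\mathbb R^n\times\mathbb R^m$.

**Assumption 1.** (Convex problem) The set $\mathbb Z$ is closed and convex with $0\in\operatorname{int}(\mathbb Z)$. The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$.

### 2.2 Stabilizing feedback

**Assumption 2.** (Linear tail feedback) The feedback is $\kappa(x)=Kx$, and $F:=A+BK$ is Schur.

We call the eigenvalues of $F$, with multiplicities, the *poles*. With $Q_\kappa:=Q+K^\top RK$, define
$$P_M:=\sum_{k=0}^{M-1}(F^k)^\top Q_\kappa F^k,\qquad \mathbb X_M:=\{x\mid (F^kx,KF^kx)\in\mathbb Z,\ k\in\mathbb I_{[0,M-1]}\}.$$

### 2.3 MPC formulation

Let $N,M\ge1$ and $P:=\omega P_M$ with a scaling $\omega\ge1$. The scheme of Köhler and Allgöwer (2021) has $\omega=1$. At time $t$, the controller solves
$$
\begin{aligned}
V(x(t)):=\min\ &\sum_{k=0}^{N-1}\ell(x(k|t),u(k|t))+\|x(N|t)\|_P^2\\
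\text{s.t. }&x(k+1|t)=Ax(k|t)+Bu(k|t),\quad (x(k|t),u(k|t))\in\mathbb Z,\quad k\in\mathbb I_{[0,N-1]},\\
&x(0|t)=x(t),\quad x(N|t)\in\mathbb X_M,
\end{aligned}\tag{1}
$$
and applies $u(t)=u^*(0|t)$. The minimizer is unique, and we set $V=\infty$ at infeasible states.

The usual shifted candidate is feasible if $Fx^*(N|t)\in\mathbb X_M$. Let $\overline V$ be the infimum of $V$ over the feasible states at which this fails. Since $0\in\operatorname{int}(\mathbb X_M)$ and $V(x(t))\ge\|x^*(N|t)\|_P^2$, we have $\overline V>0$. If $\mathbb X_M$ is invariant under $F$, then $\overline V=\infty$. This covers unconstrained problems, and also $K=0$ with input constraints only.

## 3. Theoretical analysis

Proposition 3 and Theorem 4 give a stability condition, and Proposition 5 gives a converse. Theorems 6 and 7 then determine the tail length. Assumptions 1–2 are in force throughout, and in Corollary 8 they concern the unconstrained linearization.

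Consider all complex tuples $z=(u_0,x_1,u_1,\dots,u_{N-1},x_N)$, *not* required to satisfy the dynamics, with the Hilbert norm
$$\|z\|^2:=\sum_{k=0}^{N-1}\|u_k\|_R^2+\sum_{k=1}^{N-1}\|x_k\|_Q^2+\|x_N\|_P^2 .$$
Dropping the first pair and appending $\kappa$ defines the linear map
$$Tz:=(u_1,x_2,\dots,u_{N-1},x_N,Kx_N,Fx_N).$$
The standard stability proof shows $\|T\|\le1$. We use instead the numerical radius
$$w_N:=\max_{\|z\|=1}|\langle z,Tz\rangle|. \tag{2}$$

**Proposition 3.** We have $w_N<1$ if and only if, for all $\xi\in\mathbb C^n\setminus\{0\}$,
$$2|\xi^{\mathsf H}PF\xi|+\tfrac{N-1}{N}\|\xi\|_Q^2+\tfrac{N}{N+1}\|K\xi\|_R^2<2\|\xi\|_P^2. \tag{3}$$
In particular, $w_N<1$ for every $N\ge1$ if
$$2|\xi^{\mathsf H}PF\xi|+\|\xi\|_{Q_\kappa}^2\le2\|\xi\|_P^2\qquad\text{for all }\xi\in\mathbb C^n. \tag{4}$$
If (4) fails, then $w_N>1$ for all large $N$.

*Proof.* Let $|\mu|=1$, $\xi:=x_N$ and $u_N:=K\xi$. Expanding the squares gives
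$$2\|z\|^2-2\operatorname{Re}(\bar\mu\langle z,Tz\rangle)=D_x+D_u-\|\xi\|_{Q_\kappa}^2+2\|\xi\|_P^2-2\operatorname{Re}(\bar\mu\,\xi^{\mathsf H}PF\xi),$$
where
$$D_x:=\|x_1\|_Q^2+\sum_{k=1}^{N-1}\|x_{k+1}-\mu x_k\|_Q^2,\qquad D_u:=\|u_0\|_R^2+\sum_{k=0}^{N-1}\|u_{k+1}-\mu u_k\|_R^2 .$$
If $\xi=0$ and $z\neq0$, the right-hand side is positive. In general, Cauchy–Schwarz gives $D_x\ge\|\xi\|_Q^2/N$ and $D_u\ge\|K\xi\|_R^2/(N+1)$. Equality holds for $x_k=\frac kN\mu^{k-N}\xi$ and $u_k=\frac{k+1}{N+1}\mu^{k-N}K\xi$.

Minimizing over $\mu$ proves the first claim. It also shows that $w_N>1$ if the strict reverse of (3) holds for some $\xi$. The other two claims follow from $Q\succ0$ and from letting $N\to\infty$. $\square$

The CLF inequality $\|F\xi\|_P^2+\|\xi\|_{Q_\kappa}^2\le\|\xi\|_P^2$ implies (4), because $2|\xi^{\mathsf H}PF\xi|\le\|\xi\|_P^2+\|F\xi\|_P^2$.

**Theorem 4.** Suppose $w_N<1$ and $V(x_0)<\overline V/8$. Then Problem (1) remains feasible, the closed loop satisfies the constraints, and
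$$V(x(t))\le8\,w_N^{2t-2}\,V(x_0),\qquad t\ge1. \tag{5}$$
In particular, the origin is exponentially stable. If (4) holds, then also
$$\sum_{t=0}^\infty\ell(x(t),u(t))\le V(x_0)+\|x^*(N|0)\|_P^2\le2V(x_0). \tag{6}$$

*Proof.* Part I derives a variational inequality, Part II turns it into decay, and Part III bounds the cost. Write $z_t:=(u^*(0|t),x^*(1|t),\dots,x^*(N|t))$ and $\xi_t:=x^*(N|t)$, so that $V(x(t))=\|x(t)\|_Q^2+\|z_t\|^2$.

**Part I:** Suppose $V(x(s))<\overline V$. Then $Tz_s$ is feasible at time $s+1$. Since $z_{s+1}$ is the element of least norm in the convex feasible set,
$$\|z_{s+1}\|^2\le\langle z_{s+1},Tz_s\rangle. \tag{7}$$

**Part II:** Let $t\ge1$ and assume inductively that $V(x(s))<\overline V$ for all $s<t$. For any $y_0,\dots,y_t$, put $\hat y(\zeta):=\sum_sy_s\zeta^s$. The mean of $\zeta\langle\hat y,T\hat y\rangle$ over $|\zeta|=1$ is $\sum_s\langle y_{s+1},Ty_s\rangle$. By (2) and Parseval's identity,
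$$\Big|\sum_{s=0}^{t-1}\langle y_{s+1},Ty_s\rangle\Big|\le w_N\sum_{s=0}^t\|y_s\|^2. \tag{8}$$

We claim that $\|z_t\|\le2w_N^t\|z_0\|$. If $z_s=0$ for some $s\le t$, then $z_t=0$ by (7). Otherwise take $y_s=c_sz_s/\|z_s\|$, with $c_0=c_t=1/\sqrt2$ and all other $c_s=1$. Inequalities (7) and (8) give
$$\frac1t\sum_{s=0}^{t-1}c_sc_{s+1}\frac{\|z_{s+1}\|}{\|z_s\|}\le w_N .$$
The product of the $t$ summands is $\|z_t\|/(2\|z_0\|)$, so the inequality of arithmetic and geometric means proves the claim.

Since $P\succeq Q$, we have $\|x(t)\|_Q^2\le\|z_{t-1}\|^2$. The claim at times $t-1$ and $t$ now yields (5). Hence $V(x(t))<\overline V$, which completes the induction. Near the origin $\kappa$ is feasible, so $\|x\|_Q^2\le V(x)\le c\|x\|^2$ for some $c$. Exponential stability follows.

**Part III:** By (7),
$$\|Tz_t\|^2\ge\|z_{t+1}\|^2+\|z_{t+1}-Tz_t\|^2\ge\|z_{t+1}\|^2+\|\xi_{t+1}-F\xi_t\|_P^2 .$$
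By the definition of $T$,
$$\|Tz_t\|^2=\|z_t\|^2-\|u(t)\|_R^2-\|x(t+1)\|_Q^2+\|\xi_t\|_{Q_\kappa}^2+\|F\xi_t\|_P^2-\|\xi_t\|_P^2 .$$
We combine these and sum over $t$. All series converge by (5), and we obtain
$$\sum_{t=0}^\infty\ell(x(t),u(t))\le V(x_0)+\|\xi_0\|_P^2+\sum_{t=0}^\infty\big(\|\xi_t\|_{Q_\kappa}^2+2\xi_{t+1}^\top PF\xi_t-2\|\xi_t\|_P^2\big).$$
Applying (4) to $\sum_t\xi_t\zeta^t$ and averaging over $|\zeta|=1$ shows that the last sum is non-positive. $\square$

These two results use only $P\succeq Q$, so they also apply to other quadratic terminal costs. Condition (3) involves the plant only through its behaviour under $\kappa$. The next result shows that $w_N>1$ leads to instability for a larger plant with essentially the same behaviour under $\kappa$.

**Proposition 5.** Suppose $w_N>1$, and let $\lambda\in\mathbb C$ with $|\lambda|<1$. Let $F_\lambda$ be the real matrix of multiplication by $\lambda$ on $\mathbb C^{N+1}\cong\mathbb R^{2N+2}$. There is an unconstrained problem satisfying Assumptions 1–2, with
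$$\hat F=\operatorname{diag}(F,F,F_\lambda),\qquad \hat Q_\kappa=\operatorname{diag}(Q_\kappa,Q_\kappa,I),$$
whose MPC closed loop with the same $N,M,\omega$ has an unbounded solution.

*Proof.* We build a complex problem with $\hat F=\operatorname{diag}(F,\lambda I_{N+1})$. Separating real and imaginary parts then gives the claim. We first choose a trajectory and its costates, and then a plant for which they are optimal.

**Part I:** Put $h:=\omega\sum_{k<M}|\lambda|^{2k}$ and $c:=4N+1/h$. Choose $z=(u_0,x_1,\dots,x_N)$ attaining (2), and $\sigma>0$ so small that
$$\mu:=\frac{\langle z,Tz\rangle}{1+c\sigma^2}$$
satisfies $|\mu|>1$. Set $x_0:=x_1/\mu$ and $p_N:=Px_N$. For $k,l\in\mathbb I_{[0,N-1]}$, define
$$p_k:=Qx_k+K^\top Ru_k+F^\top p_{k+1},\qquad g_{kl}:=x_k^{\mathsf H}Qx_l+u_k^{\mathsf H}Ru_l+4\sigma^2\mathbf 1_{k=l}.$$
We claim that there is a matrix $(\Pi_{kl})_{k,l=0}^N$ with
$$\Pi_{kl}=\Pi_{k+1,l+1}+g_{kl}\quad(k,l<N),\qquad \Pi_{kN}=p_k^{\mathsf H}x_N+\tfrac{\sigma^2}{h}\mathbf 1_{k=N},\qquad \Pi_{k1}=\mu\Pi_{k0}. \tag{9}$$
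The first two relations determine the entries with $l\ge k$. In particular,
$$\Pi_{00}=\|x_0\|_Q^2+1+c\sigma^2,\qquad \Pi_{01}=x_0^{\mathsf H}Qx_1+\langle z,Tz\rangle=\mu\Pi_{00},$$
so the third relation holds for $k=0$. For $k=1,\dots,N$ in turn, the third relation defines $\Pi_{k0}$, and the first fills the rest of that subdiagonal. This proves the claim.

**Part II:** Add a state $y\in\mathbb C^{N+1}$, with basis $e_0,\dots,e_N$, and inputs $a\in\mathbb C^{N+1}$, $b\in\mathbb C^N$. For $\delta\in(0,1)$, let
$$\hat Q:=\operatorname{diag}(Q,\delta I),\qquad \hat R:=\operatorname{diag}(R,I,I),\qquad \hat K(x,y):=(Kx,\sqrt{1-\delta}\,y,0).$$
Then $\hat Q_\kappa=\operatorname{diag}(Q_\kappa,I)$, and the terminal weight is $\hat P=\operatorname{diag}(P,hI)$.

Define $y_l$ by $\sigma e_k^{\mathsf H}y_l:=\Pi_{kl}-p_k^{\mathsf H}x_l$, and put $\hat x_l:=(x_l,y_l)$ and $\hat p_k:=(p_k,\sigma e_k)$. By (9),
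$$\hat p_k^{\mathsf H}\hat x_l=\Pi_{kl},\qquad \hat p_N=\hat P\hat x_N,\qquad \hat x_1=\mu\hat x_0.$$
Moreover, $\hat x_0\ne0$ because $\Pi_{00}>0$. For $k<N$, set
$$a_k:=\big(\sigma(e_k-\bar\lambda e_{k+1})-\delta y_k\big)/\sqrt{1-\delta}.$$
The vectors $y_k$ do not depend on $\delta$. As $\delta\to0$, the matrix $G:=(\delta y_k^{\mathsf H}y_l+a_k^{\mathsf H}a_l)_{k,l<N}$ therefore tends to a matrix of norm at most $(1+|\lambda|)^2\sigma^2<4\sigma^2$. Fix $\delta$ with $4\sigma^2I-G\succ0$, and choose linearly independent $b_0,\dots,b_{N-1}$ with Gram matrix $4\sigma^2I-G$. With $\hat u_k:=(u_k,a_k,b_k)$, we obtain
$$g_{kl}=\hat x_k^{\mathsf H}\hat Q\hat x_l+\hat u_k^{\mathsf H}\hat R\hat u_l,\qquad \hat p_k=\hat Q\hat x_k+\hat K^{\mathsf H}\hat R\hat u_k+\hat F^{\mathsf H}\hat p_{k+1}. \tag{10}$$

**Part III:** Let $L,U,D,E$ have the columns $\hat p_{k+1}$, $\hat u_k$, $\hat u_k-\hat K\hat x_k$ and $\hat x_{k+1}-\hat F\hat x_k$, respectively, for $k\in\mathbb I_{[0,N-1]}$. Inserting (10) into the first relation in (9) gives $L^{\mathsf H}E=-U^{\mathsf H}\hat RD$. The components $\sigma e_{k+1}$ and $b_k$ show that $L$ and $D$ have full column rank. Hence
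$$\hat B:=ED^+-(L^{\mathsf H})^+U^{\mathsf H}\hat R\,(I-DD^+)$$
satisfies $\hat BD=E$ and $L^{\mathsf H}\hat B=-U^{\mathsf H}\hat R$. With $\hat A:=\hat F-\hat B\hat K$, it follows that
$$\hat x_{k+1}=\hat A\hat x_k+\hat B\hat u_k,\qquad \hat R\hat u_k+\hat B^{\mathsf H}\hat p_{k+1}=0,\qquad \hat p_k=\hat Q\hat x_k+\hat A^{\mathsf H}\hat p_{k+1}.$$
Together with $\hat p_N=\hat P\hat x_N$, these are the optimality conditions of the strictly convex Problem (1). The closed loop is linear and maps $\hat x_0$ to $\mu\hat x_0$, so $\mu^t\hat x_0$ is an unbounded solution. $\square$

We now use the structure of the finite-tail cost. Let $\chi(\zeta)=\sum_{j=0}^\nu\chi_j\zeta^j$ be a real monic polynomial of degree $\nu\geq1$ with roots in the open unit disc. Let $\mathcal S_\chi$ be the space of complex sequences $(v_k)_{k\ge0}$ with $\sum_j\chi_jv_{k+j}=0$ for all $k$.

**Theorem 6.** For $M\ge1$, the following statements are equivalent.

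(i) For all $v\in\mathcal S_\chi$ and $|\mu|=1$,
$$\Big|\sum_{k=M}^\infty\mu^{-k}v_k\Big|^2\le\sum_{k=0}^{M-1}|v_k|^2. \tag{11}$$

(ii) Condition (4) holds for every problem with $\chi(F)=0$ and every $\omega\ge1$. Thus, Theorem 4 applies for all weights, constraints and horizons.

(iii) For every unconstrained problem of any dimension with $\chi(F)=0$, the closed loop with $\omega=1$ is asymptotically stable for every $N\ge1$.

*Proof.* Fix $|\mu|=1$. Since $\chi(\mu)\ne0$, the map $s\mapsto v$ with $v_k:=s_{k+1}-\mu s_k$ is a bijection of $\mathcal S_\chi$. Telescoping gives $s_M=-\sum_{j\ge0}\mu^{-j-1}v_{M+j}$. Hence (i) is equivalent to
$$|s_M|^2\le\sum_{k=0}^{M-1}|s_{k+1}-\mu s_k|^2\qquad\text{for all }s\in\mathcal S_\chi,\ |\mu|=1. \tag{12}$$
Moreover, $F^\top P_MF=P_M-Q_\kappa+(F^M)^\top Q_\kappa F^M$ yields
$$2\|\xi\|_{P_M}^2-\|\xi\|_{Q_\kappa}^2-2\operatorname{Re}(\bar\mu\,\xi^{\mathsf H}P_MF\xi)=\|F\xi-\mu\xi\|_{P_M}^2-\|F^M\xi\|_{Q_\kappa}^2. \tag{13}$$

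(i)⇒(ii): Each coordinate of $k\mapsto Q_\kappa^{1/2}F^k\xi$ lies in $\mathcal S_\chi$. Summing (12) over the coordinates shows that (13) is non-negative for all $|\mu|=1$. This is (4) for $\omega=1$, and (4) is preserved when $P$ is multiplied by $\omega\ge1$.

(ii)⇒(iii): Apply Proposition 3 and Theorem 4.

(iii)⇒(i): Suppose $s$ and $\mu$ violate (12). Let $K=0$, let $A=F$ be the companion matrix of $\chi$, and put $\xi:=(s_0,\dots,s_{\nu-1})^\top$, so that $e_1^\top F^k\xi=s_k$. For $Q=e_1e_1^\top+\delta I$ with small $\delta>0$, the quantity (13) is negative. By Proposition 3, $w_N>1$ for some $N$. Proposition 5, with a root $\lambda$ of $\chi$, gives an unstable closed loop with $\chi(\hat F)=0$. $\square$

Condition (11) says that, for every free response, the $H_\infty$ norm of the neglected part is at most the $\ell_2$ norm of the retained part. For $\chi(\zeta)=\zeta-\lambda$, it reads $2\lambda^{2M}\le1-|\lambda|$. The next theorem treats arbitrary poles in a disc.

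**Theorem 7.** Let $r\in(0,1)$ and $\tau:=\frac{1+r}{1-r}$.

(a) Suppose $F\in\mathbb R^{n\times n}$ has spectral radius at most $r$, and for some $\theta\in(1,1/r)$,
$$2\Big(\frac{\theta-r}{1-r\theta}\Big)^{2n}\le(\theta^2-1)\,\theta^{2M}. \tag{14}$$
Then (4) holds for all $Q,R\succ0$ and $\omega\ge1$, so Theorem 4 applies for every $N\ge1$. In particular, it suffices that
$$M\ge n-1+\frac{n\log9+\log(2/(1-r))}{\log(1/r)}. \tag{15}$$

(b) For each $\varepsilon\in(0,1)$, there is an $n_0(r,\varepsilon)$ such that the following holds for $n\ge n_0$.

- Every $M\ge(1+\varepsilon)\tau n$ satisfies (14) for some $\theta$.
- For every $M\le(1-\varepsilon)\tau n$, there is an unconstrained single-input problem with $n$ states, $K=0$ and all poles equal to $r$, whose closed loop with $N=1$ is unstable for every $\omega\ge1$.

*Proof.* Part I proves the sufficient conditions. Parts II and III construct a free response that is still growing over a window of length $M$. Part IV turns this response into a plant.

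**Part I:** Let $\chi$ be the characteristic polynomial of $F$, with roots $\lambda_i$. Let $v\in\mathcal S_\chi$ with $\sum_k|v_k|^2=1$. Its generating function is $\hat v(\zeta)=q(\zeta)/\prod_i(1-\lambda_i\zeta)$ with $\deg q<n$. The roots are closed under conjugation, so
$$\hat v=\psi h,\qquad \psi(\zeta):=\prod_i\frac{\zeta-\lambda_i}{1-\bar\lambda_i\zeta},\qquad h(\zeta):=\frac{q(\zeta)}{\chi(\zeta)}=\sum_{j\ge1}h_j\zeta^{-j}\quad(|\zeta|\ge1).$$
On the unit circle $|\psi|=1$, hence $\sum_j|h_j|^2=1$. On $|\zeta|=\theta$, each factor of $\psi$ has squared modulus
$$1+\frac{(\theta^2-1)(1-|\lambda_i|^2)}{|1-\bar\lambda_i\zeta|^2}\le\Big(\frac{\theta-|\lambda_i|}{1-|\lambda_i|\theta}\Big)^2\le\beta^2,\qquad\beta:=\frac{\theta-r}{1-r\theta}.$$
Parseval's identity on this circle gives the Bernstein–Walsh type bound $\sum_k|v_k|^2\theta^{2k}\le\beta^{2n}\theta^{-2}$. By Cauchy–Schwarz and (14),
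$$\sum_{k\ge M}|v_k|^2\le\Big(\sum_{k\ge M}|v_k|\Big)^2\le\frac{\beta^{2n}\theta^{-2M}}{\theta^2-1}\le\frac12 .$$
Thus the left side of (11) is at most $1/2$, and the right side is at least $1/2$. Theorem 6 gives (4).

The choice $\theta=r^{-1/2}$ has $\beta\le3r^{-1/2}$, which gives (15). Finally, $\log\beta/\log\theta\to\tau$ as $\theta\downarrow1$. Fixing $\theta$ close to $1$ proves the first claim of (b).

**Part II:** From now on, $\chi(\zeta)=(\zeta-r)^n$, and the constants in $O(\cdot)$ depend only on $r$ and $\varepsilon$. Function norms are $L^2$ norms for the normalized measure on the unit circle. The Laguerre functions
$$\varphi_i:=\frac{\sqrt{1-r^2}}{1-r\zeta}\,b^i,\qquad b:=\frac{\zeta-r}{1-r\zeta},$$
are orthonormal, and for $i<n$ their Taylor coefficients lie in $\mathcal S_\chi$.

Let $j:=\lceil n^{2/3}\rceil$. Take $c_i$ proportional to $\sin(\pi(n-i)/j)$ for $n-j<i<n$ and zero otherwise, normalized by $\sum_i c_i^2=1$. Put
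$$f:=\sum_ic_i\varphi_i=\sum_{k\ge0}s_k\zeta^k .$$
Then $s\in\mathcal S_\chi$ is real and $\sum_k s_k^2=1$. Since $1-b=(1+r)(1-\zeta)/(1-r\zeta)$, we have $|1-\zeta|\le|1-b|$ on the circle. Therefore,
$$\sum_{k\geq0}(s_{k+1}-s_k)^2\le\|(1-\zeta)f\|^2\le\sum_i(c_i-c_{i-1})^2=4\sin^2\frac{\pi}{2j}=O(n^{-4/3}). \tag{16}$$

On the circle, $g:=\zeta b'/b=(1-r^2)/|1-r\zeta|^2$ satisfies $0<g\le\tau$ and $|g-\tau|=O(|1-\zeta|)$. Differentiation gives
$$\zeta f'-\tau nf=\frac{r\zeta}{1-r\zeta}f+g\sum_i(i-n)c_i\varphi_i+n(g-\tau)f .$$
The three terms have norms $O(1)$, $O(j)$ and, by (16), $O(n/j)$. Hence $\sum_k(k-\tau n)^2s_k^2=O(n^{4/3})$. With $J:=\{k:|k-\tau n|<\varepsilon\tau n/2\}$, we conclude that
$$\sum_{k\notin J}s_k^2=O(n^{-2/3}). \tag{17}$$

**Part III:** Let $M\le(1-\varepsilon)\tau n$ and $W_i:=\sum_{k=i}^{i+M-1}s_k^2$. We show that, for large $n$, some $i\ge0$ satisfies
$$\sum_{k=i}^{i+M-1}s_ks_{k+1}>W_i. \tag{18}$$
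Otherwise, $W_{i+1}-W_i\le\sum_{k=i}^{i+M-1}(s_{k+1}-s_k)^2$ for all $i$. Each index $k$ lies in at most $M$ windows, so (16) gives $W_i\le W_{i_0}+O(Mn^{-4/3})$ whenever $i\ge i_0$.

The windows starting at $0\le i_0\le\varepsilon\tau n/2$ do not meet $J$. By (17) and averaging, one of them has $W_{i_0}=O(Mn^{-5/3})$. The set $J$ is covered by $O(n/M)$ later windows, so $\sum_{k\in J}s_k^2=O(n^{-1/3})$. Together with (17), this contradicts $\sum_k s_k^2=1$ for $n\ge n_0$.

**Part IV:** Let $A$ be the companion matrix of $\chi$, $K=0$, $Q=e_1e_1^\top+\delta I$, and $\xi:=(s_i,\dots,s_{i+n-1})^\top$ with $i$ from (18). For small $\delta>0$,
$$\mu:=\frac{\xi^\top P_MA\xi}{\xi^\top P_M\xi}>1 .$$
Set $B:=(A-\mu I)\xi\neq0$, so that $B^\top P_M\xi=0$. For $N=1$, the closed-loop matrix is
$$A-B\,(R/\omega+B^\top P_MB)^{-1}B^\top P_MA .$$
At $R=0$, it maps $\xi$ to $A\xi-B=\mu\xi$. By continuity, its spectral radius exceeds one for sufficiently small $R>0$ and all $\omega\ge1$. $\square$

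**Corollary 8.** Consider the finite-tail cost MPC for $x^+=f(x,u)$ with tail feedback $\kappa$ and the quadratic cost of Assumption 1. Let $f$ and $\kappa$ vanish at the origin and be continuously differentiable near it, with Jacobians $A,B,K$. Let $0\in\operatorname{int}(\mathbb Z)$, where $\mathbb Z$ need not be convex. If $A+BK$ has spectral radius at most $r\in(0,1)$ and (14) holds, then the origin is locally exponentially stable for all $Q,R\succ0$, $N\ge1$, $\omega\ge1$ and any choice of global minimizers.

*Proof.* For small $x$, the feedback $\kappa$ is feasible with cost $O(\|x\|^2)$. Since $R\succ0$, every input sequence $\mathbf u$ with no larger cost is $O(\|x\|)$. Hence minimizers exist, and no constraint is active at them.

The cost has the form $\|G(x,\mathbf u)\|^2$, where $G$ is continuously differentiable, $G(0)=0$, and $G_{\mathbf u}(0)$ has full column rank. Stationarity gives
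$$G_{\mathbf u}(0)^\top\big(G_x(0)x+G_{\mathbf u}(0)\mathbf u\big)=o(\|x\|).$$
So $\mathbf u$ differs by $o(\|x\|)$ from the minimizer of the linearized unconstrained problem. The closed loop is therefore $x^+=A_{\rm cl}x+o(\|x\|)$, and $A_{\rm cl}$ is Schur by Theorem 7(a). $\square$

For fixed weights and large $n$, a bound in terms of the overshoot may be more useful.

**Proposition 9.** Suppose $\|F^kx\|_{Q_\kappa}^2\le C\rho^k\|x\|_Q^2$ for all $x$ and $k\ge0$, with $\rho\in(0,1)$. Then $w_N<1$ if
$$C\rho^M<1-\frac{N-1}{\omega N}+\frac{1-\sqrt\rho}{1+\sqrt\rho}\,(1-\rho^M). \tag{19}$$

*Proof.* Let $\xi\ne0$, $|\mu|=1$, $d:=F\xi-\mu\xi$ and $a:=\|F^M\xi\|_{Q_\kappa}^2$. By (13), Condition (3) holds if always
$$a<\Big(1-\frac{N-1}{\omega N}\Big)\|\xi\|_Q^2+\|d\|_{P_M}^2 .$$
This is clear if $a=0$. Otherwise, use $\|\xi\|_Q^2\ge a/(C\rho^M)$. In addition, $F^M\xi=-\sum_{j\ge0}\mu^{-j-1}F^{M+j}d$ implies
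$$(1-\sqrt\rho)^2a\le C\rho^{M-k}\|F^kd\|_Q^2,\qquad k\in\mathbb I_{[0,M-1]}.$$
Multiplying by $\rho^k$ and summing gives $\|d\|_{P_M}^2\ge\frac{a}{C\rho^M}\frac{1-\sqrt\rho}{1+\sqrt\rho}(1-\rho^M)$. The required inequality now follows from (19). $\square$

**Remark 10.** (Comparison to existing bounds) For $\omega=1$, fixed $\rho$ and large $C$, the bounds of Köhler and Allgöwer (2021, Thm. 5) and Köhler et al. (2023, Thm. 7), expressed in $C$ and $\rho$, cover all horizons once $M\approx2\log C/\log(1/\rho)$. For the present system class, (19) asymptotically halves this length. For $\omega>1$, it strictly weakens the CLF condition $C\rho^M\le1-1/\omega$. Theorem 7 removes $C$ altogether, so its improvement is unbounded.

The earlier results remain stronger in other respects. They give regional guarantees for general nonlinear systems, they can be better for moderate $C$, and they let a long horizon compensate for any tail.

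**Remark 11.** (Scope) The tail length is independent of the tuning, but the rate $w_N$, the level $\overline V$ and the neighbourhood in Corollary 8 are not. The converse results are worst-case statements over plants, and a particular plant may allow a shorter tail.

## 4. Numerical example

All numbers in this section can be checked by hand. Consider two identical lags in series,
$$A=\begin{pmatrix}1/2&1\\0&1/2\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad|u|\le1,\qquad K=0,\qquad\omega=1 .$$
Here $\chi(\zeta)=(\zeta-1/2)^2$. For $M\ge2$, define
$$m_0:=\sum_{k<M}4^{-k},\qquad \bar k:=\frac1{m_0}\sum_{k<M}k\,4^{-k},\qquad m_2:=\sum_{k<M}(k-\bar k)^24^{-k}.$$
The sequences $2^{-k}$ and $(k-\bar k)2^{-k}$ span $\mathcal S_\chi$. They are orthogonal on $\mathbb I_{[0,M-1]}$ and positive for $k\ge M$. Hence $\mu=1$ is the worst case in (11), which becomes
$$\Gamma_M:=4^{1-M}\Big(\frac1{m_0}+\frac{(M+1-\bar k)^2}{m_2}\Big)\le1 .$$
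We find $\Gamma_2=10$, $\Gamma_3=74/33$ and $\Gamma_4=474/689$. In this example $\overline V=\infty$, and $u=0$ is always feasible. Thus, **$M=4$ yields global exponential stability for every $N\ge1$ and all $Q,R\succ0$.**

For comparison, take $Q=\operatorname{diag}(1,q)$ and note that $A^ke_2=(k2^{1-k},2^{-k})^\top$.

- Any admissible $C,\rho$ satisfy $C\rho^2\ge1/q$, and hence $\gamma:=C/(1-\rho)\ge27/(4q)$. For $M=4$, the bound of Köhler and Allgöwer (2021) requires $(1-1/\gamma)^N<q^2$. For $q=10^{-2}$, this means $N>6000$.
- A scaled tail satisfies the CLF inequality under $\kappa$ only if $(M2^{1-M})^2<q$. No fixed $M$ achieves this for all $q$.
- For $x_0=he_2$ and $h\to\infty$, the bounded input becomes negligible, and
$$\frac{V(x(1))-V(x_0)}{h^2}\to\|A^{N+M}e_2\|_Q^2-q .$$
For any fixed $N$ and $M$, this limit is positive when $q$ is small, for instance for $N=1$, $M=4$ and $q=10^{-2}$. No argument based on a one-step decrease of $V$ can therefore give the global result above.

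## 5. Conclusion

For linear systems with a linear tail feedback, quadratic costs and convex constraints, the length of the finite tail can be chosen from the poles alone. The origin then stays exponentially stable under any retuning of the weights and the horizon. In the worst case, the length needed is asymptotically $n\frac{1+r}{1-r}$. The reason is that, by convexity, stability requires only that the shift of the predicted trajectory have numerical radius below one. For nonlinear systems our guarantee is local, and quantifying its region of attraction remains open.
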